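# One Soundness Proof for the Next 700 Memory Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lööw et al. (OOPSLA 2025) define a compositional symbolic execution (CSE) engine for a sequential language with a parametric memory model. They prove it sound for both over-approximate (OX) and under-approximate (UX) reasoning. Each theorem assumes valid function specifications and a memory model that meets matching frame and soundness conditions. Each excludes aborts, and missing-resource errors raised while predicates are folded. The two theorems are developed separately, each with its own frame, consume and produce results.

We obtain both theorems from one argument. They are the two inclusions between the same pair of sets of final states, and the eight conditions on the memory model pair up in the same way. A short calculation proves the inclusion without fixing its direction. The proof is on paper and uses none of the original lemmas. Where the published presentation omits engine rules or leaves freshness implicit, we supply the details, and our theorems concern the engine so completed.

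## 1 Introduction

Tools such as VeriFast, Viper and Gillian analyse a program one function at a time. At a call, they *consume* the callee's precondition from the symbolic state and *produce* its postcondition. With specifications from separation logic (SL), this supports verification, for which the engine must be *OX sound*: it misses no behaviour. With specifications from incorrectness separation logic (ISL), it supports bug-finding, for which the engine must be *UX sound*: it invents no behaviour. Lööw et al. [1, Thms. 5.2 and 5.3] prove both properties, in Rocq, for an engine that takes the memory model as a parameter.

*Literature gap.* The theory of [1] has two halves. OX soundness is a forward simulation and UX soundness a backward one, and each rests on its own frame theorem and its own properties of consume and produce. Later extensions [3, 4] keep the two theorems. Generic principles for composing symbolic computations [5, 6, 7] handle sequencing and branching, but do not by themselves justify replacing a call by its specification.

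*Contribution.* We prove the two halves at once (Tab. 1). Our technical contributions are:

- a restatement of the eight OX and UX conditions on a memory model as four inequalities, each of which can be read as $\subseteq$ or as $\supseteq$;
- one inequality for the whole engine (Thm. 5.6), which follows from these four and the validity of specifications, with the restrictions of [1] on aborts and missing-resource errors;
- OX and UX soundness as its two readings (Cors. 5.7 and 5.8), each using only the hypotheses of its own direction.

The proof covers recursive functions, error outcomes, user-defined predicates, all three engine modes and every oracle.

**Table 1.** The inductive results behind engine soundness.

| Subject | In [1] | Here |
|---|---|---|
| Frame | OX and UX (Thm. A.1) | Lem. 3.1 |
| Consume | OX and UX (Lem. 5.1) | Lem. 5.2 |
| Produce | OX and UX (Lem. 5.1) | Lem. 5.3 |
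| Engine | OX and UX (Thms. 5.2, 5.3) | Thm. 5.6 |

*Scope limitations and caveats.* Our proof is not mechanised, and we compare it with the text of [1], not with its Rocq scripts. That text is abridged, and we complete it in three ways.

1. It omits most rules for consume, produce and aborting. We give them in §5.4, modelled on the predecessor engine [2]. An aborting step leaves the memory as it was.
2. We take "fresh" to mean outside all logical variables in use, including for memory actions. §6 shows that some such convention is necessary.
3. We correct two evident misprints. Stores must contain the variables of the program, and a wrong number of returned values is an error symbolically, as it is concretely.

## 2 Overview

### 2.1 Background: Two Simulations

Ignoring outcomes and logical variables, the two properties of a command $C$ and a symbolic state $S$ are:

$$
\begin{array}{ll}
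\text{OX:} & \sigma\models S \ \wedge\ \sigma,C\Downarrow\sigma' \ \Rightarrow\ \exists S'.\ S,C\Downarrow S' \wedge \sigma'\models S',\\
\text{UX:} & S,C\Downarrow S' \ \wedge\ \sigma'\models S' \ \Rightarrow\ \exists\sigma.\ \sigma\models S\wedge\sigma,C\Downarrow\sigma'.
\end{array}
$$

A direct proof of the first carries a concrete state forwards through the run, and a direct proof of the second carries one backwards. Both must split and reassemble its memory along the way.

### 2.2 The Step to One Inequality

Each premise describes the same final states $\sigma'$ as the other property's conclusion. The properties are therefore the two inclusions between the concrete results from models of $S$ and the models of the symbolic results.

For the rest of the paper, fix one of two *readings* of the symbol $\sqsubseteq$:

$$
\text{OX reading: }\sqsubseteq\text{ is }\subseteq, \qquad\qquad \text{UX reading: }\sqsubseteq\text{ is }\supseteq .
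$$

The sets we need are built from unions, images and separating products. These operations preserve inclusion, so they preserve $\sqsubseteq$. For example, a call of $f$ that consumes $P$ and produces $Q$ is justified, schematically, by

$$
f(S)\ \sqsubseteq\ \bigcup f(P*S_1)\ \sqsubseteq\ \bigcup f(P)*S_1\ \sqsubseteq\ \bigcup Q*S_1\ \sqsubseteq\ \bigcup S_2 .
$$

> **Takeaway.** On sets of states, the forward and backward simulations are the same chain of inequalities.

The two theorems seem to treat aborts differently: OX assumes that they are unsatisfiable, while UX ignores them. Yet in either case the models $X$ of an aborting state satisfy $X\sqsubseteq\emptyset$.

> **Takeaway.** In both readings, an aborting branch can be dropped from the right-hand side.

### 2.3 Structure of Rest of Paper

We introduce the language (§3), specifications (§4) and engine (§5), proving each lemma beside the definitions it concerns. In §6 we check that the hypotheses of [1] imply ours.

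## 3 Programming Language

*Syntax.* Expressions $E$ and $b$ are evaluated compositionally and may fail. The tests $E\in\mathsf{Val}$ ("$E$ evaluates") and $E\in\mathsf{Bool}$ never fail. With $\alpha$ ranging over memory actions, $f$ over functions and $p$ over predicates, the commands are

$$
\begin{aligned}
C::={}&\mathsf{skip}\mid \mathsf x:=E\mid \mathsf{if}\,(E)\,C\,\mathsf{else}\,C\mid C;C\mid \vec{\mathsf x}:=\alpha(\vec E)\\
&\mid \mathsf x:=f(\vec E)\mid\mathsf{fold}\ p(\vec E)\mid\mathsf{unfold}\ p(\vec E).
\end{aligned}
$$

Stores, both concrete and symbolic, bind all variables of the command being run. The reserved variables $\mathsf{ret}$ and $\mathsf{err}$ occur in neither programs nor initial stores.

**Instance Definition 1.** The well-formed memories form a partial commutative monoid $(M,\cdot,e)$. An *operation* maps each memory to a set of triples $(o,w,\mu')$, consisting of an outcome $o\in\{ok,err,miss\}$, returned data and a memory. Each action $\alpha$ and argument list $\vec v$ determine an operation $\alpha(\vec v)$.

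For $X,F\subseteq M$, let $X*F$ be the set of defined products $\mu\cdot\nu$ with $\mu\in X$ and $\nu\in F$. This product is associative and commutative, has unit $\{e\}$, and distributes over unions. On tuples that end in a memory, $*F$ acts on that memory. Set-valued maps are applied to sets by taking unions.

*Concrete semantics.* A *result* is a triple $(o,s,\mu)$ with $s$ a store, and we identify the state $(s,\mu)$ with $(ok,s,\mu)$. A command maps each result to a set of results, and returns non-$ok$ results unchanged. We write $\sigma,C\Downarrow o:\sigma'$ for $(o,\sigma')\in C(\sigma)$. There are three primitives.

- The *test* $b?$ keeps the state if $b$ is true, and otherwise has no result.
- The *write* $\langle o,\vec{\mathsf x}:=\vec E\rangle$ assigns the values of $\vec E$ and sets the outcome to $o$. It has no result if $\vec E$ fails. We put $\mathsf{fail}(t)=\langle err,\mathsf{err}:=t\rangle$.
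- The *invocation* $\mathsf{inv}(\vec{\mathsf x},g,\vec E)$ of an action or function $g$ evaluates $\vec E$ to $\vec v$, with no result on failure. For each $(o,w,\mu')\in g(\vec v)(\mu)$, it then performs a *write-back* on $(s,\mu')$.

If $o\ne ok$, the write-back is $\langle o,\mathsf{err}:=w\rangle$. Otherwise it is $\langle ok,\vec{\mathsf x}:=w\rangle$, or $\mathsf{fail}(\text{ActionArgsLength})$ if the lengths differ.

Write $+$ for union and $;$ for composition, and put $\mathsf{undef}(\vec E)=(\vec E\notin\mathsf{Val})?;\mathsf{fail}(\text{ExprEval})$. The rules of [1, App. A] then group as follows:

$$
\begin{aligned}
\mathsf{skip}&=\mathsf{true}?\\
(\mathsf x:=E)&=\langle ok,\mathsf x:=E\rangle+\mathsf{undef}(E)\\
(\vec{\mathsf x}:=g(\vec E))&=\mathsf{inv}(\vec{\mathsf x},g,\vec E)+\mathsf{undef}(\vec E)\\
\mathsf{if}\,(E)\,C_1\,\mathsf{else}\,C_2&=(E=\mathsf{true})?;C_1+(E=\mathsf{false})?;C_2\\
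&\quad+(E\in\mathsf{Val}\wedge E\notin\mathsf{Bool})?;\mathsf{fail}(\text{Type})+\mathsf{undef}(E).
\end{aligned}\tag{1}
$$

Concretely, fold and unfold are $\mathsf{skip}$. A call to an unknown function, or with the wrong number of arguments, is a $\mathsf{fail}$.

A context $\gamma$ supplies definitions $f(\vec{\mathsf x})\{C_f;\mathsf{return}\ E_f\}$. Let $\vec{\mathsf z}$ be the other variables of $C_f$, and let $s_{\vec v}=[\vec{\mathsf x}\mapsto\vec v,\vec{\mathsf z}\mapsto\mathsf{null}]$. Then

$$
f(\vec v)(\mu)=\mathsf{exit}(C_f(s_{\vec v},\mu)).
$$

Here $\mathsf{exit}$ replaces the store by the value of $E_f$ if the outcome is $ok$, and by the value of $\mathsf{err}$ otherwise. If $E_f$ fails, it reports the error ExprEval.

Big-step derivations are finite, so recursion means $f=\bigcup_n f_n$. Here $f_0$ has no results, and $f_{n+1}$ runs the body using the $n$th approximations of its callees.

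*Frame.* Let $X^-$ be $X$ without its $miss$ elements. A map $g$ is *safe on* $X$ if the reading is UX or $g(X)$ contains no $miss$. It is *local* if, for all $F\subseteq M$,

$$
g(X*F)\ \sqsubseteq\ g(X)^-*F\qquad\text{whenever $g$ is safe on $X$.}
$$

By taking unions, it suffices to check this for singletons $X$.

**Instance Property 1.** Every $\alpha(\vec v)$ is local.

**Lemma 3.1 (Frame).** Under Instance Property 1, every $f(\vec v)$ is local.

*Proof.* Tests, writes and $\mathsf{exit}$ commute with $*F$, so they are local. Unions of local maps are local.

Next, let $g$ and $h$ be local, where $h$ sends each $miss$ to a $miss$. If $h\circ g$ is safe on $X$, then $g$ is safe on $X$ and $h$ is safe on $g(X)^-$. Hence

$$
h(g(X*F))\ \sqsubseteq\ h(g(X)^-*F)\ \sqsubseteq\ h(g(X)^-)^-*F\ =\ h(g(X))^-*F ,
$$

so $h\circ g$ is local. This covers sequencing and $\mathsf{exit}$. It also covers invocations, which for a fixed store are an operation followed by a write-back.

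By (1), a command is therefore local whenever the operations it invokes are. Induction on $n$ shows that every $f_n(\vec v)$ is local, and hence so is their union. ∎

## 4 Assertions and Function Specifications

*Assertions.* An *interpretation* $\theta$ is a finite partial map from logical variables to values, and $\theta E$ is the value of $E$ under it. Assertions are

$$
A::=b\mid\mathsf{emp}\mid A\star A\mid A\vee A\mid\exists x.A\mid r(\vec E_1;\vec E_2)\mid p(\vec E_1;\vec E_2)\mid\mathsf{True}\mid A\Rightarrow A .
$$

A predicate definition has the form $p(\vec a;\vec c)\{\bigvee_iA_i\}$. Its parameters are distinct and include all free variables of the body, and every $A_i$ mentions all of $\vec c$.

**Instance Definition 2.** Each resource $r(\vec v_1;\vec v_2)$ denotes a set of memories.

An assertion without program variables denotes a set $\|A\|_\theta\subseteq M$:

- $\|b\|_\theta$ is $\{e\}$ if $b$ is true and $\emptyset$ otherwise, and $\|\mathsf{emp}\|_\theta=\{e\}$.
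- $\star$ is $*$, $\vee$ is union, and $\|\exists x.A\|_\theta=\bigcup_{w\in\mathsf{Val}}\|A\|_{\theta[x\mapsto w]}$. The connectives $\mathsf{True}$ and $\Rightarrow$ are classical.
- A resource denotes the given set, or $\emptyset$ if an argument fails. A predicate denotes the same set as its instantiated body.

Program variables, where present, are read from the store. As usual, $\|A\|_\theta$ depends only on the free variables of $A$. If a substitution $\rho$ *covers* $A$, meaning that it binds all of them, then $\|\rho A\|_\theta=\|A\|_{\theta\circ\rho}$.

*Function specifications.* A quadruple consists of a precondition, a command, and postconditions for $ok$ and $err$. Its validity is required under every interpretation.

- It is *SL-valid* if every execution from the precondition has an outcome $o\neq miss$ and ends in the postcondition for $o$.
- It is *ISL-valid* if every state in the postcondition for $o$ is reached, with outcome $o$, from some state in the precondition.

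A specification of $f$ is a triple $(\vec{\mathsf x}=\vec a\star P,\ Q_{ok},\ Q_{err})$, with $\vec a$ distinct logical variables. The only program variables in $P$, $Q_{ok}$ and $Q_{err}$ are $\mathsf{ret}$ in $Q_{ok}$ and $\mathsf{err}$ in $Q_{err}$. We write $Q_o(w)$ for $Q_o$ with $w$ in place of that variable.

Following [1, App. B], the specification is SL-valid (respectively ISL-valid) if $\gamma$ defines $f$ and there are assertions $Q'_{ok},Q'_{err}$, not mentioning $\mathsf{ret}$, such that:

1. the quadruple for $C_f$ with precondition $\vec{\mathsf x}=\vec a\star P\star\vec{\mathsf z}=\mathsf{null}$ and postconditions $Q'_{ok},Q'_{err}$ is valid in that sense;
2. $Q'_{ok}$ implies that $E_f$ evaluates;
3. $\exists\vec{\mathsf x}\vec{\mathsf z}.\,Q'_{ok}\star\mathsf{ret}=E_f$ implies (respectively is implied by) $Q_{ok}$, and likewise for $\exists\vec{\mathsf x}\vec{\mathsf z}.\,Q'_{err}$ and $Q_{err}$.

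A context $\Gamma$ contains specifications labelled SL, ISL or both. We write $\models(\gamma,\Gamma)$ if each is valid as labelled.

**Lemma 4.1 (Specifications).** Assume Instance Property 1. Let the specification be SL-valid in the OX reading, or ISL-valid in the UX reading. If the interpretation $\eta$ maps $\vec a$ to $\vec v$, then for all $F\subseteq M$,

$$
f(\vec v)(\|P\|_\eta*F)\ \sqsubseteq\ Z*F,\qquad\text{where } Z=\bigcup_{o\in\{ok,err\}}\ \bigcup_{w\in\mathsf{Val}}\{(o,w)\}\times\|Q_o(w)\|_\eta .
$$

*Proof.* Let $Y$ consist of the results $(o,s,\mu)$ with $o\ne miss$ that satisfy $Q'_o$ under $\eta$, where $s$ binds exactly $\vec{\mathsf x},\vec{\mathsf z}$ and, if $o=err$, also $\mathsf{err}$. Condition 1 gives

$$
C_f(\{s_{\vec v}\}\times\|P\|_\eta)\sqsubseteq Y .
$$

In the UX reading, the initial store supplied by ISL-validity is indeed $s_{\vec v}$: it extends $s_{\vec v}$ by the precondition, and execution removes no variables.

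Conditions 2 and 3 give $\mathsf{exit}(Y)\sqsubseteq Z$. Thus $f(\vec v)\|P\|_\eta\sqsubseteq Z$. Since $Z=Z^-$, the map $f(\vec v)$ is safe on $\|P\|_\eta$, and Lem. 3.1 gives the claim. ∎

## 5 CSE Engine

Throughout this section, we assume $\models(\gamma,\Gamma)$ and the four instance properties in the fixed reading. The engine has a mode $m$, which is OX or EX in the OX reading, and UX or EX in the UX reading.

### 5.1 Symbolic States

**Instance Definition 3.** Each symbolic memory $\hat\mu$ denotes a set $\|\hat\mu\|_\theta\subseteq M$, which depends only on the finitely many logical variables of $\hat\mu$.

A symbolic state $S=(\hat s,\hat\mu,\mathcal P,\pi)$ consists of a store of expressions, a memory, a multiset of folded predicates and a path condition. None of its expressions contains program variables. We write $S\wedge b$ for conjoining $b$ to $\pi$, and $S[\hat\mu']$ for replacing the memory. Reading $\mathcal P$ as a separating conjunction, define

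$$
\begin{aligned}
\|S\|_\theta&=\|\hat\mu\|_\theta*\|\mathcal P\|_\theta*\|\pi\|_\theta*\|\hat s\in\mathsf{Val}\|_\theta,\\
[\![o,S]\!]_\theta&=\{(o,\theta\hat s)\}\times\|S\|_\theta .
\end{aligned}
$$

Here and below, a set written with an undefined entry is empty. We abbreviate $[\![ok,S]\!]$ to $[\![S]\!]$, and write $\theta,\sigma\models S$ for $\sigma\in[\![S]\!]_\theta$. The state $S$ is *satisfiable* if some $\|S\|_\theta$ is nonempty.

In [1], a concrete store may also bind variables outside $\hat s$. The command never touches these, so they can be deleted before applying our results and restored afterwards.

*Fresh variables.* A state also carries a finite set $V(S)$ of variables *in use*. This starts as the set of variables of the initial state, and gains every variable that the engine handles along the path. *Fresh* means outside $V(S)$.

From now on we omit the subscript $\theta$, and $G\sqsubseteq H$ means $G_\theta\sqsubseteq H_\theta$ for every $\theta$. A *$V$-class* is the set of interpretations that agree on $V$ with a given one. Define

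$$
G\sqsubseteq_VH\quad\text{iff}\quad\bigcup_{\theta\in K}G_\theta\ \sqsubseteq\ \bigcup_{\theta\in K}H_\theta\ \text{ for every $V$-class $K$,}
$$

and define $=_V$ likewise. The relation $\sqsubseteq_V$ is transitive. It is preserved by unions, and by images and products that are constant on each class. It follows from $\sqsubseteq$, and also from $\sqsubseteq_{V'}$ when $V\subseteq V'$, because each $V$-class is a union of $V'$-classes. Finally, for $u\notin V$,

$$
\bigcup_{w\in\mathsf{Val}}G_{\theta[u\mapsto w]}\ =_V\ G_\theta*\|u\in\mathsf{Val}\|_\theta , \tag{2}
$$

since both sides collect $G$ over the members of the class that bind $u$.

### 5.2 Engine Judgement

The engine maps $S$ to a set $\hat C(S)$ of results $(o,S')$, where $o$ may also be $abort$. An oracle, carried in the state, resolves its choices; nothing below depends on the oracle's answers. Non-$ok$ results are passed up unchanged.

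A result is *bad* if it is an $abort$, or a $miss$ whose state has folded predicates. Let $[\![\hat C(S)]\!]$ be the union of $[\![o,S']\!]$ over the results that are not bad.

A run of an engine procedure is *clean* if the reading is UX or none of its bad results is satisfiable. Since bad results are passed up, every sub-run of a clean run is clean. We call $C$ *sound* if every clean run satisfies

$$
C[\![S]\!]\ \sqsubseteq_{V(S)}\ [\![\hat C(S)]\!]. \tag{3}
$$

To *give up in* $S$ is to return $(abort,S)$. If a clean run gives up in $S$, then $\|S\|\sqsubseteq\emptyset$. Such a branch can therefore be dropped from the right-hand side of any inequality below, and we do so without further comment.

The engine is defined by the same equations (1), using symbolic primitives.

*Tests and writes.* The test $b?$ returns $S\wedge\hat s(b)$. The write $\langle o,\vec{\mathsf x}:=\vec E\rangle$ stores $\hat w=\hat s(\vec E)$ and sets the outcome to $o$. It also records in $\pi$ that $\hat w$ and the overwritten expressions are values. Its result thus denotes

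$$
\{(o,(\theta\hat s)[\vec{\mathsf x}\mapsto\theta\hat w])\}\times\|S\| .
$$

(Some rules of [1] omit a conjunct that the new store already enforces, which gives the same set.) When $\theta\hat s$ is defined, $\theta(\hat s(E))$ is the value of $E$ in $\theta\hat s$. Hence tests and writes satisfy (3) with equality.

*Invocations.* An invocation conjoins $\hat E\in\mathsf{Val}$, where $\hat E=\hat s(\vec E)$; call the resulting state $S$. It then runs a symbolic operation, defined below. This returns triples $(o,\hat w,S')$, in which $S'$ has the same store and a path condition extending that of $S$. For each triple, the invocation performs the write-back on $S'\wedge\hat w\in\mathsf{Val}$.

On a $V(S)$-class where $\hat s$ or $\hat E$ fails, both sides of (3) are empty. On any other class, $\hat s$ has a fixed value and $\hat E$ has a fixed value $\vec v$. Since writes are exact, applying the concrete write-back to both sides of the following inequality yields (3):

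$$
g(\vec v)\|S\|\ \sqsubseteq_{V(S)}\bigcup_{(o,\hat w,S'),\ (o,S')\text{ not bad}}\{(o,\theta\hat w)\}\times\|S'\| . \tag{4}
$$

It therefore suffices to prove (4) on such a class.

### 5.3 Memory-action Command

**Instance Definition 4.** A symbolic action takes $\hat E$, $\hat\mu$ and a set $V$ of variables in use that includes theirs. It returns tuples $(o,\hat w,\hat\mu',\pi')$, with $\hat\mu'=\hat\mu$ whenever $o\in\{miss,abort\}$.

A tuple is *enabled* at $\theta$ if $\pi'$ is true and $\hat w$ evaluates.

**Instance Property 2.** On each $V$-class where $\hat E$ evaluates to $\vec v$,

$$
\alpha(\vec v)\|\hat\mu\|\ \sqsubseteq_V\ T,\qquad\text{where } T=\bigcup_{o\neq abort}\{(o,\theta\hat w)\}\times(\|\hat\mu'\|*\|\pi'\|).
$$

The OX reading requires this only if no $abort$ tuple is enabled anywhere in the class.

The symbolic operation for $\alpha$ returns $(o,\hat w,S[\hat\mu']\wedge\pi')$ for each tuple.

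**Lemma 5.1.** Invocations of actions are sound.

*Proof.* Fix a class as in (4), with $V=V(S)$. Write $\|S\|=\|\hat\mu\|*R$, where $R$ is the product of the other three factors. Both $\|\hat\mu\|$ and $R$ are constant on the class. The right-hand side of (4) is $T*R$ if $\mathcal P=\emptyset$, and $T^-*R$ otherwise.

In the OX reading we may assume $\|S\|\neq\emptyset$. An enabled $abort$ or $miss$ tuple keeps $\hat\mu$, so it yields a satisfiable result. As the run is clean, no $abort$ tuple is enabled, and neither is any $miss$ tuple if $\mathcal P\ne\emptyset$.

Thus $\alpha(\vec v)\|\hat\mu\|\sqsubseteq_VT$ in both readings. If $\mathcal P=\emptyset$, then $R\subseteq\{e\}$, and multiplying by $R$ gives (4). Otherwise $\alpha(\vec v)$ is safe on $\|\hat\mu\|$, so

$$
\alpha(\vec v)(\|\hat\mu\|*R)\ \sqsubseteq\ (\alpha(\vec v)\|\hat\mu\|)^-*R\ \sqsubseteq_V\ T^-*R .\qquad∎
$$

### 5.4 Consume and Produce Operations and Assertion-based Commands

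**Instance Definition 5.** Consuming a resource $r$ with in-parameters $\hat E$ from $\hat\mu$ returns tuples $(o,\hat w,\hat\mu',\pi_i,\pi')$, with $o\in\{ok,abort\}$. These may depend on the mode and the oracle. Producing $r(\hat E;\hat w)$ into $\hat\mu$ returns pairs $(\hat\mu',\pi')$.

**Instance Property 3.** At each $\theta$ where $\hat E$ evaluates, resource consumption satisfies

$$
\|\hat\mu\|\ \sqsubseteq\ \bigcup_{o=ok}\|\hat\mu'\|*\|\pi'\|*\|r(\hat E;\hat w)\| .
$$

The OX reading requires this only if, at $\theta$, every $\pi_i$ is true and no $abort$ tuple has $\pi'$ true.

**Instance Property 4.** At each $\theta$ where $\hat E$ and $\hat w$ evaluate, resource production satisfies

$$
\|\hat\mu\|*\|r(\hat E;\hat w)\|\ \sqsubseteq\ \bigcup\|\hat\mu'\|*\|\pi'\| .
$$

*Checking.* In mode UX, $\mathsf{check}(b)$ returns $S\wedge b$. In the other modes, it returns $S$ if $\pi$ implies $b$, and otherwise gives up. Mode UX occurs only when $\sqsubseteq$ is $\supseteq$, so the states $S'$ returned by a clean run satisfy

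$$
\|S\|\sqsubseteq\bigcup\|S'\|,\qquad\text{and the path condition of each $S'$ implies $b$.}\tag{5}
$$

*Consume.* The procedure $\mathsf{consume}(A,\rho,S)$ returns pairs $(\rho',S')$. Reordering conjuncts does not change $\|A\|$, so we take them to be in the order chosen by the matching plan.

- For $\mathsf{emp}$, it returns $(\rho,S)$.
- For $A_1\star A_2$, it consumes $A_1$, and then consumes $A_2$ from each resulting pair.
- For $\exists x.A_1$ in mode OX, it renames $x$ away from $\rho$, consumes $A_1$, and forgets the binding of $x$.
- For a Boolean, predicate or resource assertion, it *extracts* and then *matches*.

Extraction returns pairs $(B,S_1)$ of an assertion and a state.

- For a Boolean, it returns $(\mathsf{emp},S)$.
- For a predicate, the oracle picks an instance $B\in\mathcal P$ of that predicate, and $S_1$ is $S$ without $B$.
- For $r(\vec E_1;\vec E_2)$, it sets $\hat E=\rho\vec E_1$ and checks $\hat E\in\mathsf{Val}$, obtaining $S_0$. It then treats each tuple returned by resource consumption as follows.
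  - If $\pi_i$ is not true in every model of $S_0$, it gives up in $S_0$.
  - Otherwise, for an $abort$ tuple, it gives up in $S_0\wedge\pi'$.
  - Otherwise, it returns $B=r(\hat E;\hat w)$ and $S_1=S_0[\hat\mu']\wedge\pi'\wedge\hat w\in\mathsf{Val}$.

Matching extends $\rho$, by any heuristic, to a substitution $\rho'$ covering $A$. It then checks in $S_1$ that the new bindings are values, and that $\rho'A$ is true (for a Boolean) or has the same arguments as $B$ (otherwise).

Whenever no clause applies, or a required choice or binding is unavailable, the procedure gives up.

**Lemma 5.2 (Consume).** In a clean run, each $\rho'$ extends $\rho$ and covers $A$, and the path condition of $S'$ implies that the new bindings are values. Moreover,

$$
\|S\|\ \sqsubseteq\ \bigcup_{(\rho',S')}\|S'\|*\|\rho'A\| .
$$

*Proof.* The first sentence holds by construction, since path conditions only grow. We prove the inequality by induction on $A$. The case $\mathsf{emp}$ is trivial.

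For $A_1\star A_2$, the two induction hypotheses give

$$
\|S\|\ \sqsubseteq\ \bigcup\|S_1\|*\|\rho_1A_1\|\ \sqsubseteq\ \bigcup\|S_2\|*\|\rho_2A_2\|*\|\rho_1A_1\|,
$$

and $\rho_1A_1=\rho_2A_1$.

For $\exists x.A_1$, the mode is OX, so $\sqsubseteq$ is $\subseteq$. If $x$ occurs in $A_1$, the value of its binding is a witness. Otherwise any value is.

In the remaining cases we show

$$
\|S\|\ \sqsubseteq\ \bigcup\|S_1\|*\|B\|\ \sqsubseteq\ \bigcup\|S'\|*\|B\|\ =\ \bigcup\|S'\|*\|\rho'A\| .
$$

The last two steps follow from (5), because $\|B\|=\|\rho'A\|$ wherever the checked formula is true. The first step is an equality for Booleans and predicates.

For a resource, (5) reduces the first step to the same inequality for $S_0$. Fix $\theta$. If $\hat E$ fails, both sides are empty. In the OX reading we may also assume $\|S_0\|_\theta\ne\emptyset$. As the run is clean, every $\pi_i$ is then true at $\theta$, and no $abort$ tuple has $\pi'$ true. So Instance Property 3 applies in both readings, and we multiply it by the other three factors of $\|S_0\|$. The conjunct $\hat w\in\mathsf{Val}$ changes nothing, since $\|B\|$ is empty where it is false. ∎

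*Produce.* The procedure $\mathsf{produce}(A,S)$ takes an instantiated assertion whose free variables are in use, and returns states.

| $A$ | States returned |
|---|---|
| $\mathsf{emp}$ | $S$ |
| $b$ | $S\wedge b$ |
| $p(\hat E;\hat w)$ | $S$ with $A$ added to $\mathcal P$ |
| $r(\hat E;\hat w)$ | $S[\hat\mu']\wedge\pi'\wedge\hat E,\hat w\in\mathsf{Val}$, for each pair $(\hat\mu',\pi')$ |
| $A_1\vee A_2$ | those for $A_1$ and those for $A_2$ |
| $A_1\star A_2$ | those from producing $A_1$ and then $A_2$ |
| $\exists x.A_1$ | those of $\mathsf{produce}(A_1[u/x],\,S\wedge u\in\mathsf{Val})$, with $u$ fresh |

As in [1], $\mathsf{True}$ and $\Rightarrow$ are unsupported. The engine gives up instead of producing an assertion that contains them.

**Lemma 5.3 (Produce).** For supported $A$ with free variables in $V=V(S)$,

$$
\|S\|*\|A\|\ \sqsubseteq_V\bigcup_{S'\in\mathsf{produce}(A,S)}\|S'\| .
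$$

*Proof.* We use induction on the size of $A$. The first three cases are equalities. For a resource, both sides are empty where an argument fails; elsewhere, multiply Instance Property 4 by the other three factors of $\|S\|$. Disjunction follows from distributivity. For $\star$, the set $\|A_2\|$ is constant on $V$-classes, so

$$
\|S\|*\|A_1\|*\|A_2\|\ \sqsubseteq_V\ \bigcup\|S_1\|*\|A_2\|\ \sqsubseteq_V\ \bigcup\|S_2\| .
$$

For $\exists$, equation (2) gives $\|S\|*\|\exists x.A_1\|=_V\|S\wedge u\in\mathsf{Val}\|*\|A_1[u/x]\|$, and the induction hypothesis applies. ∎

*Function calls.* The oracle first picks a specification of $f$ from $\Gamma$. Its label must include SL in mode OX, ISL in mode UX, and both in mode EX. Lem. 4.1 therefore applies to it. If there is no such specification, the engine gives up. If the number of arguments is wrong, it performs the same $\mathsf{fail}$ as the concrete semantics. Otherwise it follows (1), with this symbolic operation:

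1. Run $\mathsf{consume}(P,[\vec a\mapsto\hat E],S)$.
2. For each resulting $(\rho,S_1)$, extend $\rho$ to cover the postconditions (or give up), and then take a fresh $u$.
3. For each $o\in\{ok,err\}$ and each $S_2\in\mathsf{produce}((\rho Q_o)(u),\,S_1\wedge u\in\mathsf{Val})$, return $(o,u,S_2)$.

**Lemma 5.4.** Invocations of functions are sound.

*Proof.* On a class as in (4), with $V=V(S)$,

$$
\begin{aligned}
f(\vec v)\|S\|
&\sqsubseteq\bigcup_{\rho,S_1}f(\vec v)(\|\rho P\|*\|S_1\|)&&\text{Lem. 5.2}\\
&\sqsubseteq\bigcup_{\rho,S_1,o,w}\{(o,w)\}\times(\|(\rho Q_o)(w)\|*\|S_1\|)&&\text{Lem. 4.1, }\eta=\theta\circ\rho\\
&=_V\bigcup_{\rho,S_1,o}\{(o,\theta u)\}\times(\|(\rho Q_o)(u)\|*\|S_1\wedge u\in\mathsf{Val}\|)&&\text{by (2)}\\
&\sqsubseteq_V\bigcup_{\rho,S_1,o,S_2}\{(o,\theta u)\}\times\|S_2\|&&\text{Lem. 5.3.}
\end{aligned}
$$

In the last step $u$ is in use, so $\theta u$ is constant on the classes to which Lem. 5.3 is applied. This proves (4). ∎

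*Fold and unfold.* Outside mode OX, these commands give up. In mode OX, let $\hat E=\hat s(\vec E)$. They give up in $S\wedge\hat E\notin\mathsf{Val}$ and continue in $S_0=S\wedge\hat E\in\mathsf{Val}$, using the definition $p(\vec a;\vec c)\{\bigvee_iA_i\}$.

- Fold consumes a disjunct $A_i$ picked by the oracle, starting from $[\vec a\mapsto\hat E]$. For each resulting $(\rho,S_1)$, it adds $p(\hat E;\rho\vec c)$ to $S_1$ and conjoins $\rho\vec c\in\mathsf{Val}$.
- Unfold lets the oracle pick $p(\hat E';\hat w)\in\mathcal P$, giving up if there is none. It checks $\hat E=\hat E'$, removes the instance, and produces its instantiated body.

**Lemma 5.5.** Fold and unfold are sound.

*Proof.* We may assume mode OX, so $\sqsubseteq$ is $\subseteq$. Both commands are concretely $\mathsf{skip}$ and keep the symbolic store. It therefore suffices to show $\|S_0\|\sqsubseteq_{V(S)}\bigcup\|S'\|$, where $S'$ ranges over the successful results.

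For fold, use Lem. 5.2 and $\|\rho A_i\|\subseteq\|p(\hat E;\rho\vec c)\|$. The bindings of $\vec c$ are new, so the path condition already implies the added conjunct. For unfold, use (5), the equality between a predicate and its body, and Lem. 5.3. ∎

### 5.5 Engine Soundness

**Theorem 5.6 (Soundness).** Fix a reading and a mode allowed in it. Assume $\models(\gamma,\Gamma)$ and Instance Properties 1–4 in that reading. Then every clean run of a command $C$ from a state $S$ satisfies

$$
C[\![S]\!]\ \sqsubseteq_{V(S)}\ [\![\hat C(S)]\!].
$$

*Proof.* Tests and writes are sound by §5.2. Invocations, fold and unfold are sound by Lems. 5.1, 5.4 and 5.5. By (1), it remains to show that $+$ and $;$ preserve soundness. For $+$, take unions. For $C_1;C_2$, with $V=V(S)$,

$$
C_2(C_1[\![S]\!])\ \sqsubseteq_V\ \bigcup C_2[\![o,S_1]\!]\ \sqsubseteq_V\ \bigcup[\![\hat C_2(o,S_1)]\!]\ =\ [\![\widehat{C_1;C_2}(S)]\!],
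$$

where the unions range over the results $(o,S_1)\in\hat C_1(S)$ that are not bad.

The first step is soundness of $C_1$. For $o=ok$, the second is soundness of $C_2$, since $V\subseteq V(S_1)$. For other $o$, both $C_2$ and $\hat C_2$ return their input. The equality holds because bad results stay bad. ∎

The two theorems of [1] are the two readings of this inequality.

**Corollary 5.7 (OX soundness).** Let $m\in\{\mathrm{OX},\mathrm{EX}\}$. Assume $\models(\gamma,\Gamma)$ and Instance Properties 1–4 in the OX reading. Suppose that no satisfiable result in $\hat C(S)$ is an $abort$, or a $miss$ with folded predicates. If $\theta,\sigma\models S$ and $\sigma,C\Downarrow o:\sigma'$, then there are $(o,S')\in\hat C(S)$ and $\theta'$ such that $\theta'$ agrees with $\theta$ on the variables of $S$ and $\theta',\sigma'\models S'$.

*Proof.* The run is clean, and $(o,\sigma')\in C[\![S]\!]_\theta$. By Thm. 5.6, $(o,\sigma')\in[\![\hat C(S)]\!]_{\theta'}$ for some $\theta'$ in the $V(S)$-class of $\theta$. ∎

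**Corollary 5.8 (UX soundness).** Let $m\in\{\mathrm{UX},\mathrm{EX}\}$. Assume $\models(\gamma,\Gamma)$ and Instance Properties 1–4 in the UX reading. Let $(o,S')\in\hat C(S)$ be neither an $abort$ nor a $miss$ with folded predicates. If $\theta,\sigma'\models S'$, then there is $\sigma$ with $\theta,\sigma\models S$ and $\sigma,C\Downarrow o:\sigma'$.

*Proof.* Every run is clean, and $(o,\sigma')\in[\![\hat C(S)]\!]_\theta$. By Thm. 5.6, $(o,\sigma')\in C[\![S]\!]_{\theta'}$ for some $\theta'$ in the $V(S)$-class of $\theta$. Finally, $[\![S]\!]_{\theta'}=[\![S]\!]_\theta$. ∎

## 6 Memory-model Instances

A memory model that meets the OX or UX conditions of [1], with freshness as in §5.1, meets our four properties in the corresponding reading. We recall those conditions [1, §3 and App. C] in our notation.

*Frame.* The OX condition says that, given a transition from $\mu\cdot\nu$, either the action can miss on $\mu$, or the transition is obtained by framing $\nu$ onto a transition from $\mu$. Safety excludes the first alternative, which gives $\subseteq$ in Instance Property 1. The UX condition says that a non-$miss$ transition from $\mu$ to $\mu'$ extends to one from $\mu\cdot\nu$ to $\mu'\cdot\nu$ whenever the latter is defined. This is $\supseteq$.

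*Actions.* The OX condition assumes that no $abort$ tuple is enabled at $\theta$. It places each element of $\alpha(\vec v)\|\hat\mu\|_\theta$ in $T_{\theta'}$, for some $\theta'$ in the class of $\theta$. The UX condition is $T_\theta\subseteq\alpha(\vec v)\|\hat\mu\|_\theta$. Taking unions over the class gives Instance Property 2.

The freshness convention enters here: when relating $\theta'$ to $\theta$, the printed OX condition names only the variables of $\hat\mu$. Agreement on those alone would not suffice for OX soundness. Consider a linear heap whose symbolic allocator always returns the first variable $x$ absent from $\hat\mu$. From the empty memory with path condition $x=0$, the engine would miss a concrete allocation at address 1.

*Resource consumption.* The OX condition assumes that, at $\theta$, each $abort$ tuple has $\pi_i$ true and $\|\hat\mu'\|*\|\pi'\|$ empty. For each $\mu\in\|\hat\mu\|$, it provides an $ok$ tuple whose term in Instance Property 3 contains $\mu$ if its $\pi_i$ is true. Our side condition supplies both the assumption and $\pi_i$. The UX condition includes the statement that every $ok$ term is contained in $\|\hat\mu\|$.

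*Resource production.* The OX and UX conditions are exactly the two inclusions of Instance Property 4.

## 7 Related Work

*Program logics.* That correctness and incorrectness triples are opposite bounds on the strongest postcondition goes back to de Vries and Koutavas [8] and O'Hearn [9]. Cousot [10] develops the idea systematically. Calcagno, O'Hearn and Yang [11] express locality as an inequality and show that program constructs preserve it, and Raad et al. [12] give the under-approximate frame rule. Lem. 3.1 is that closure argument, arranged to serve both directions. Calculating with sets of memories is standard in algebraic separation logic [13], and the form of (1) comes from Kleene algebra with tests [14].

*Compositional symbolic execution.* The engine, its hypotheses and the two soundness statements are due to Lööw et al. [1]. The characterisation of consume and produce through assertion satisfaction, which Lems. 5.2 and 5.3 express as inequalities, comes from [1, 2]. Ayoun et al. [3] use a common notation for the two kinds of soundness but retain two lifting theorems. They move predicates into a combinator with its own soundness proof. Tamil Kumaran et al. [4] extend the theory with richer specifications and an SMT backend, which we do not cover.

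*Generic soundness arguments.* The closest precedents for our method are Ayoun's foundations for Gillian [5] and their adaptation in Soteria [6]. These treat both modes and show that composing sound symbolic computations preserves soundness. The sequencing step of Thm. 5.6 is the same idea. Voogd et al. [7] derive concrete and symbolic semantics from one set of rules and prove that they correspond exactly, in a setting without partial memories or function specifications. Our contribution is to keep the direction open through framing, consume, produce and specification application as well.

## 8 Conclusion

For the engine of [1], completed as in §5, OX and UX soundness are two readings of one inequality between sets of final states. The conditions on memory models and the validity of specifications have the same form. A single calculation therefore proves both theorems, with their original restrictions on aborts and missing-resource errors. A natural next step is to mechanise the argument with the direction of inclusion as a parameter, and to compare it with the existing Rocq development.
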